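\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\DD}{\mathcal D}
\newcommand{\I}{\mathrm i}
\newcommand{\e}{\mathrm e}
\newcommand{\Sine}{\mathrm{Sine}}

\begin{document}

\title{On the local spectral statistics of random butterfly matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

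\begin{abstract}
A real orthogonal butterfly matrix with independent uniform angles can be
applied to an $N$-dimensional vector in $O(N\log N)$ operations. We prove that,
near every point of the unit circle, its eigenvalues converge to the same point
process as those of a Haar matrix on $\mathrm{SO}(N)$. The limit is the sine
process away from $\pm1$ and the even orthogonal process at $\pm1$. The spacings
therefore follow the Gaudin--Mehta law. We also prove that the eigenvectors are
asymptotically Gaussian.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the fine structure of the spectrum of random butterfly
matrices. These are orthogonal matrices of size $N=2^n$ built by the recursion
that underlies the fast Fourier transform. Parker \cite{Parker} proposed them
for randomizing a linear system before Gaussian elimination, where they act as
inexpensive substitutes for Haar matrices.

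Trogdon \cite{Trogdon} began the comparison of their spectra with those of Haar
matrices. He proved that the density of states is uniform for two butterfly
ensembles. For the simpler one, the Haar-butterfly matrices, he showed that the
eigenvalues are $\exp(\I(\pm\theta_1\pm\dots\pm\theta_n))$ with independent
uniform $\theta_j$. Any two of these that are not conjugate are independent, so
the level repulsion of a Haar matrix is absent. Later work has concentrated on
growth factors and on the permutations produced by pivoting \cite{PT,GPZ}. It
leaves open whether a real butterfly matrix can imitate a Haar matrix on the
scale $1/N$ of individual eigenvalues.

Our goal is to show that it can. When every rotation in the butterfly has its
own angle, one pass through the network gives the local statistics of Haar
measure on $\mathrm{SO}(N)$ at every point of the circle, including the
exceptional points $\pm1$.

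Universality of local statistics is known for Wigner matrices \cite{EY}, and
recent preprints establish it for random regular graphs of growing and of fixed
degree \cite{BH,OAI}. In those models either all entries or the graph itself are
random. A butterfly is a fixed network of bounded degree, and only its
$2\times2$ rotations are random. Its closest relatives are quantum graphs with
random phases, for which random matrix statistics have been predicted from
numerics and from supersymmetry \cite{Tanner,ST,GA}. Uniform complex phases make
the spectrum rotation invariant, and they determine the mean spectral measure
exactly, even after conditioning on everything else. Real rotations provide
neither property, and the limit does depend on the point of the circle.

The proof has three parts. After some elementary estimates in
Section~\ref{s:elem}, we show in Section~\ref{s:closing} that the random
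\emph{signs} contained in a butterfly control its resolvent at a fixed point of
the circle, up to a matrix of bounded rank. In Section~\ref{s:vectors} we use
the depth of the network to prove that eigenvectors are Gaussian. The counting
argument there is in the spirit of Backhausz and Szegedy \cite{BS}. In
Section~\ref{s:values} we deduce that the Cayley transform of a small corner of
the resolvent is asymptotically Haar distributed, and we recover the eigenvalues
from such corners. That recovery follows the picture of Borodin and Olshanski
\cite{BO} for infinite invariant matrices.

\begin{remark}
The non-simple ensemble of \cite[Section 3]{Trogdon} uses one angle for each
application of the recursion. Those matrices commute with a fixed complex
structure on $\mathbb R^N$, and our theorems do not cover them.
\end{remark}

\subsection{Butterfly matrices}

The following is the construction of \cite{Trogdon} with diagonal coefficients.
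It is denoted $\mathrm B(N,\Sigma_D)$ in \cite{PT}.

\begin{definition}
Set $B^{(1)}=[1]$. For $N=2^n\ge2$ the \emph{random butterfly matrix} is
\[
B=B^{(N)}=\begin{bmatrix}\phantom{-}\cos\Theta\,A_1&\sin\Theta\,A_2\\
-\sin\Theta\,A_1&\cos\Theta\,A_2\end{bmatrix}.
\]
Here $A_1,A_2$ are copies of $B^{(N/2)}$, the matrix $\Theta$ is diagonal with
iid entries uniform on $[0,2\pi)$, and $A_1,A_2,\Theta$ are independent.
\end{definition}

Index the coordinates by $x\in\{0,1\}^n$. Then $B=L_n\cdots L_1$, where the
\emph{layer} $L_\ell$ applies an independent uniform rotation to each pair of
coordinates that differ only in bit $\ell$. Three consequences are used often.
\begin{itemize}
\item Exactly one path leads from $y$ to $x$. Thus $B_{xy}$ is a product of $n$
independent factors of the form $\pm\cos\theta$ or $\pm\sin\theta$.
\item A product of $k$ consecutive layers is a direct sum of independent random
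butterfly matrices of size $2^k$.
\item After a relabeling of the bits, $B^T$ and each cyclic product
$L_\ell\cdots L_1L_n\cdots L_{\ell+1}$ have the law of $B$.
\end{itemize}

\subsection{Haar measure}

Let $U$ be unitary of size $N$ and let $\alpha\in[0,2\pi)$. Write the
eigenvalues of $U$ as $\exp(\I\alpha+2\pi\I t_j/N)$ with $-N/2<t_j\le N/2$, and
put
\[
\xi(U,\alpha)=\sum_j\delta_{t_j}.
\]
Let $\mathsf s(t)=\sin(\pi t)/(\pi t)$. The process $\Sine$ is determinantal on
$\mathbb R$ with kernel $\mathsf s(t-t')$. The process $\Sine^+$ is symmetric
under $t\mapsto-t$, and its positive points are determinantal with kernel
$\mathsf s(t-t')+\mathsf s(t+t')$. We write $\Rightarrow$ for convergence in
distribution in the vague topology. The following is classical.

\begin{theorem}[see \cite{KS}]\label{t:haar}
If $U_m$ is Haar on $\mathrm U(m)$, then $\xi(U_m,0)\Rightarrow\Sine$ as
$m\to\infty$. If $O_m$ is Haar on $\mathrm{SO}(m)$ with $m$ even, then
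$\xi(O_m,\alpha)$ converges to $\Sine$ for $\alpha\notin\{0,\pi\}$ and to
$\Sine^+$ for $\alpha\in\{0,\pi\}$.
\end{theorem}

\subsection{Main results and tools from random matrix theory}

\begin{theorem}\label{t:main}
For every fixed $\alpha\in[0,2\pi)$, as $N=2^n\to\infty$,
\[
\xi(B^{(N)},\alpha)\Rightarrow
\begin{cases}\Sine,&\alpha\notin\{0,\pi\},\\
\Sine^+,&\alpha\in\{0,\pi\}.\end{cases}
\]
\end{theorem}

\begin{corollary}\label{c:gaps}
The empirical distribution of the $N$ gaps between consecutive eigenangles of
$B^{(N)}$, multiplied by $N/2\pi$, converges weakly in probability to the
Gaudin--Mehta law, the gap distribution of $\Sine$.
\end{corollary}

For $r>0$ let $\Pi$ be the spectral projection onto the eigenvalues with
$|t_j|\le r$, and let $\mathcal E=\{\Re u:u\in\ran\Pi\}$. For
$\phi\in\mathbb R^N$ put
\[
\chi(\phi)=\frac1N\sum_x\exp(\I\sqrt N\phi_x).
\]

\begin{theorem}\label{t:vectors}
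For fixed $\alpha$, $r$ and $\rho$, the space $\mathcal E$ of $B^{(N)}$
satisfies
\[
\sup_{\phi\in\mathcal E,\ \|\phi\|\le\rho}
\bigl|\chi(\phi)-\e^{-\|\phi\|^2/2}\bigr|\to0\quad\text{in probability.}
\]
\end{theorem}

Thus, for any orthonormal basis $\phi^1,\dots,\phi^k$ of $\mathcal E$, the $N$
points $\sqrt N(\phi^1_x,\dots,\phi^k_x)$ have an asymptotically standard
Gaussian empirical distribution.

\begin{notation}
We write $X\sim Y$ for equality in law. The operator and Euclidean norms are
$\|\cdot\|$, the Hilbert--Schmidt norm is $\|\cdot\|_2$, and the trace norm is
$\|\cdot\|_1$. The entrywise product is $X\circ Y$, and we recall that
$\|X\circ Y\|\le\|X\|\|Y\|$. In any dimension, $J$ is the orthogonal projection
onto the constant vectors. Constants may depend on $\alpha$. To say that $X\to0$
in probability as $N\to\infty$ and then $r\to\infty$ means that
$\lim_r\limsup_N\PP(|X|>\delta)=0$ for all $\delta>0$.
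\end{notation}

\begin{theorem}[Matrix Freedman inequality \cite{Tropp}]\label{t:freedman}
Let $X_j$ be $d\times d$ martingale differences with $\|X_j\|\le b$. Suppose
that $\sum_j\E_{j-1}X_jX_j^*$ and $\sum_j\E_{j-1}X_j^*X_j$ have norm at most
$v$. Then
\[
\PP\Bigl(\max_k\Bigl\|\sum_{j\le k}X_j\Bigr\|\ge\delta\Bigr)
\le2d\exp\Bigl(-\frac{\delta^2}{2v+2b\delta/3}\Bigr).
\]
\end{theorem}

\section{Signs and entries of butterfly matrices}\label{s:elem}

A \emph{sign matrix} is a diagonal matrix with entries $\pm1$. It is
\emph{even} if its determinant is $1$.

\begin{lemma}\label{l:signs}
If $D,D'$ are sign matrices with $\det D=\det D'$, then $DBD'\sim B$.
\end{lemma}

\begin{proof}
This is clear for $N=2$. Hence $D_\ell L_\ell D_{\ell-1}\sim L_\ell$ whenever
the sign matrices $D_\ell$ and $D_{\ell-1}$ have the same product on each pair
of layer $\ell$. Start from $D_n=D$. Let $D_{\ell-1}$ carry that product at the
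member of the pair with $x_\ell=0$, and $1$ at the other member. Then
$D_0=\diag(\det D,1,\dots,1)$ and $DB\sim BD_0$. In particular, even sign
matrices can be absorbed on the left, and by transposition also on the right.
Since $D_0D'$ is even, $DBD'\sim BD_0D'\sim B$.
\end{proof}

Fix $s=21$ and $\gamma=1/(2s)$. Then
\[
\kappa:=\E(\cos^{2s}\theta+\sin^{2s}\theta)=2\cdot4^{-s}\binom{2s}{s}
\le\frac2{\sqrt{\pi s}}<\frac14 .
\]
For a product of $k$ consecutive layers, the sum of the $2s$-th powers of the
entries has mean $N\kappa^k$. In particular,
\begin{equation}\label{e:start}
N\,\E\sum_{x,y}|B_{xy}|^{2s}=(4\kappa)^n\to0 .
\end{equation}
Also, there is $c>0$ such that, if $k\ge n/2$, all entries of the product are at
most $N^{-c}$ in modulus with probability $1-o(1)$.

\begin{lemma}\label{l:gap}
With probability $1-o(1)$,
\[
\|B\circ B-J\|\le0.95\quad\text{and}\quad\|B\circ B^T\|\le0.95 .
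\]
\end{lemma}

\begin{proof}
Since paths are unique, $p:=B\circ B=p_n\cdots p_1$ with
$p_\ell=L_\ell\circ L_\ell$. Let $Q_\ell$ average over bit $\ell$. On each pair,
$p_\ell-Q_\ell$ multiplies the antisymmetric part by $\cos2\theta$, which has
mean $0$ and variance $1/2$. For deterministic $f$, therefore,
\[
\E\|pf\|^2\le\E\|p_n\cdots p_2Q_1f\|^2+\tfrac12\|(1-Q_1)f\|^2 .
\]
Iterating, and arguing in the same way for the transpose, we get
\begin{equation}\label{e:half}
\E\,p^Tp\preceq\tfrac12(1+J),\qquad\E\,pp^T\preceq\tfrac12(1+J).
\end{equation}

Let $k=\lfloor n/2\rfloor$, $p'=p_k\cdots p_1$, $p''=p_n\cdots p_{k+1}$ and
$Q=Q_1\cdots Q_k$. Condition on $p''$, whose entries we may assume are at most
$N^{-c}$. Let $E_h$ project onto the coordinates whose last $n-k$ bits equal
$h$. Then $pp^T$ is the sum over $h$ of the independent positive semidefinite
matrices $p''E_hp'p'^TE_hp''^T$. The columns of $p''E_h$ have disjoint supports,
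so each summand has norm at most $N^{-c}$. Theorem~\ref{t:freedman} and
\eqref{e:half} give, with probability $1-o(1)$,
\[
pp^T\preceq\tfrac12+\tfrac12p''Qp''^T+o(1).
\]
On the range of $Q$, the operator $Qp''^Tp''Q$ is the average of $2^k$
independent copies of the matrix $p^Tp$ of size $2^{n-k}$. The same two facts
give $\|p''Q-J\|^2\le\frac12+o(1)$. Hence $\|p-J\|^2\le\frac34+o(1)$.

The matrix $B\circ B^T$ is symmetric, so it suffices to bound its absolute row
sums. Fix $x$. For a pair $g=\{y,y'\}$ of the first layer, the numbers
$|B_{xy}|,|B_{xy'}|$ are $w_g|\cos\theta_g|$ and $w_g|\sin\theta_g|$ in some
order. Here $w_g$ is the modulus of an entry of $L_n\cdots L_2$, so
$\sum_gw_g^2=1$ and we may assume $w_g\le N^{-c}$. Condition on
$L_2,\dots,L_n$ and on the first-layer angle at $x$. This fixes column $x$ of
$B$. Put $\beta_g=(B_{yx}^2+B_{y'x}^2)^{1/2}$.

The pairs contribute independent terms to $\sum_y|B_{xy}B_{yx}|$, and the term
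of $g$ lies in $[0,w_g\beta_g]$. If $x\notin g$, its mean is at most
$(2\sqrt2/\pi)w_g\beta_g\le0.91\,w_g\beta_g$. Since $\sum w_g\beta_g\le1$ and
$\sum w_g^2\beta_g^2\le N^{-2c}$, Hoeffding's inequality and a union bound over
$x$ finish the proof.
\end{proof}

\section{The resolvent at a fixed point of the circle}\label{s:closing}

Fix $\alpha$ and put $S=\e^{-\I\alpha}B$. Let $D$ be a uniform even sign matrix
independent of $B$. By Lemma~\ref{l:signs}, $U:=DB\sim B$, so it suffices to
study $U$. We reveal the entries of $D$ one at a time.

\subsection{Closing a coordinate}

Order the coordinates uniformly at random, independently of $(B,D)$. Time $M$
runs downward from $N$. At time $M$ the last $M$ coordinates are \emph{open} and
the others are \emph{closed}. Let $P=P_M$ project onto the open coordinates,
identify $\ran P$ with $\mathbb C^M$, and let $Z=(1-P)D$. When the inverse
exists, define
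\[
G_M=(1-ZS)^{-1},\qquad\Psi_M=G_MP,\qquad\Phi_M=PSG_M,\qquad W_M=PSG_MP .
\]
Thus $G_N=\Psi_N=1$ and $W_N=S$. The passage from $S$ to $W_M$ is the classical
feedback reduction of a unitary matrix; see \cite{Neretin}. We often omit the
subscript $M$ on $\Psi,\Phi,W$.

Suppose that $k$ is closed next and that $D_{kk}=\varepsilon$. For an
$M\times M$ unitary $V$ with $|V_{kk}|<1$, put
$c_V=\varepsilon/(1-\varepsilon V_{kk})$. Let $T_V$ be the $M\times(M-1)$ matrix
whose rows $x\ne k$ form the identity and whose row $k$ is
$c_V(V_{ky})_{y\ne k}$.

\begin{lemma}\label{l:algebra}
If $G_M$ exists, then $W$ is unitary and
\begin{equation}\label{e:flux}
\Phi=W\Psi^*,\qquad\Psi\Psi^*=G_M+G_M^*-1 .
\end{equation}
If also $|W_{kk}|<1$, then $G_{M-1}$ exists, and
\begin{gather}
G_{M-1}=G_M+c_W\Psi e_ke_k^T\Phi,\qquad
(W_{M-1})_{xy}=W_{xy}+c_WW_{xk}W_{ky},\label{e:step}\\
\Psi_{M-1}=\Psi T_W,\qquad W_{M-1}T_W^*=(T_{W^T})^TW.\label{e:step2}
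\end{gather}
\end{lemma}

\begin{proof}
For $a\in\ran P$ and $f\in\mathbb C^N$, let $\psi=G_Ma$ and $\zeta=G_Mf$. Then
$ZS\psi=(1-P)\psi$, $ZS\zeta=\zeta-f$ and $P\zeta=Pf$. Splitting
$\langle S\psi,S\zeta\rangle=\langle\psi,\zeta\rangle$ into open and closed
coordinates gives $\langle Wa,\Phi f\rangle=\langle\Psi a,f\rangle$. So
$W^*\Phi=\Psi^*$, and taking $f\in\ran P$ gives $W^*W=1$. The second identity in
\eqref{e:flux} follows from $P=1-(ZS)(ZS)^*$. The Sherman--Morrison formula
gives \eqref{e:step}, $\Psi_{M-1}=\Psi T_W$ and
$\Phi_{M-1}=(T_{W^T})^T\Phi$. The last identity follows from these and
\eqref{e:flux}, because $\Psi^*$ is onto.
\end{proof}

Let $\mathcal F_M$ be generated by $B$ and by the coordinates closed so far,
with their order and signs. Given $\mathcal F_M$ with $M\ge2$, the index $k$ is
uniform among the open coordinates and $\varepsilon$ is an independent uniform
sign. For an adapted process $X$ define the drift
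\[
\DD X=M\,\E[X_{M-1}-X_M\mid\mathcal F_M].
\]
Let $\lambda=\lambda_M=\max_{x,y}|W_{xy}|$. If $\lambda\le1/2$, then
$c_W=\varepsilon+O(\lambda)$, and the average of $c_W$ over $\varepsilon$ is
\[
\mu_k=\frac{W_{kk}}{1-W_{kk}^2},\qquad|\mu_k|\le2|W_{kk}| .
\]
This average would vanish for a uniform complex phase. For a sign it has to be
controlled.

\subsection{Smallness of the entries}

Let $V,\tilde V$ range over $W,\overline W,W^T,W^*$. Each of these obeys the
recursion for $W$ in \eqref{e:step}. The matrix $q=V\circ\tilde V$ has norm at
most $1$. Its rows and columns have $\ell^1$ norm at most $1$ and Euclidean norm
at most $\lambda$.

Call the pair $(V,\tilde V)$ \emph{stochastic} if $\tilde V$ is identically
$\overline V$. When $\alpha\in\{0,\pi\}$ the matrix $W$ is real, so this
includes $(W,W)$. Put $q^\circ=q-J$ for stochastic pairs and $q^\circ=q$ for the
others. Let $a=a_M\le1$ be the largest of the norms $\|q^\circ\|$. These
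matrices correspond to the diffuson and cooperon of the physics literature, and
a spectral gap for $W\circ\overline W$ is the condition proposed in
\cite{Tanner}.

\begin{proposition}\label{p:flat}
There are constants $K,M_*$ and events $\Omega_M\in\mathcal F_M$,
$M_*\le M\le N$, with $\Omega_{M-1}\subset\Omega_M$ and
\[
\lim_{M\to\infty}\liminf_{N\to\infty}\PP(\Omega_M)=1,
\]
such that on $\Omega_M$ the matrix $G_M$ exists, $\lambda_M\le M^{-\gamma}$, and
$a_M\le1/4$ if $M\le N/K$.
\end{proposition}

\begin{proof}
\emph{Step 1: a Lyapunov function.} Assume $\lambda\le1/2$. Put
\[
Y=\sum_{x,y}|W_{xy}|^{2s},\quad Y'=\sum_x|W_{xx}|^{2s},\quad
p=W\circ\overline W,\quad H=W\diag(\mu)W .
\]
Apply the inequality
\[
|w+z|^{2s}\le|w|^{2s}+2s|w|^{2s-2}\Re(\bar wz)+C(|w|^{2s-2}|z|^2+|z|^{2s})
\]
to \eqref{e:step}. Deleting row and column $k$ only decreases the sums, so
\[
\DD Y\le C\sum_{x,y}\Bigl(|W_{xy}|^{2s-1}|H_{xy}|+p_{xy}^{s-1}(p^2)_{xy}
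+\sum_kp_{xk}^sp_{ky}^s\Bigr).
\]
The same bound, restricted to $x=y$, holds for $\DD Y'$.

The third terms sum to at most $\lambda Y$. For the second terms write
$p^2=J+(p-J)p$. By Riesz--Thorin interpolation, $p-J$ has norm at most
$2a^{2/s}$ on $\ell^s$. By H\"older's inequality the second terms therefore sum
to at most $2a^{2/s}Y+Y^{1-1/s}M^{2/s-1}$. For the first terms, Jensen's
inequality gives
\[
\sum_{x,y}|H_{xy}|^{2s}\le\sum_x\Bigl(\sum_kp_{xk}|\mu_k|^2\Bigr)^s\le CY',
\]
so they sum to at most $CY^{1-\gamma}Y'^{\gamma}$. On the diagonal we have
$H_{xx}=((W\circ W^T)\mu)_x$, and interpolation gives the better bound
$Ca^{1/s}Y'$.

It follows that, for $\Lambda\ge1$, the function $\mathcal Y=Y+\Lambda Y'$
satisfies
\[
\DD\mathcal Y\le C\bigl(\Lambda^{-\gamma}+\Lambda(a^{1/s}+\lambda)\bigr)
\mathcal Y+C\Lambda\,\mathcal Y^{1-1/s}M^{2/s-1}.
\]
Choose $\Lambda$ large, then $\eta\le1/4$ small, then $M_*$ large. By Young's
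inequality, whenever $\lambda\le M_*^{-\gamma}$,
\begin{equation}\label{e:Y}
\DD\mathcal Y\le C\mathcal Y+CM^{-2},\qquad\text{and}\qquad
\DD\mathcal Y\le\mathcal Y+CM^{-2}\ \text{ if }a\le\eta .
\end{equation}

Let $K$ be a power of $2$, to be chosen in Step 3. Define $\Omega_M$ to be the
event that the bounds of Lemma~\ref{l:gap} hold and that, for all
$M\le M'\le N$,
\[
\text{(i) } M'\mathcal Y_{M'}\le1,\qquad
\text{(ii) } a_{M'}\le\eta\ \text{ if } M'\le N/K .
\]
Condition (i) implies $\lambda_{M'}\le M'^{-\gamma}$, and hence that the next
step is defined. We stop all processes at the first failure.

By \eqref{e:Y}, the conditional mean increment of $M\mathcal Y_M$ is at most
$CM^{-2}$ when $M\le N/K$. At earlier times there is an additional factor
$1+C/M$, and these factors have a bounded product. By the maximal inequality for
nonnegative supermartingales, the probability that we stop at a time $\ge M$
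because of (i) is at most $C(N\E\mathcal Y_N+1/M)$. By \eqref{e:start} this is
$C/M+o(1)$.

\emph{Step 2: the evolution of $q$.} Condition on $\mathcal F_{M_0}$ and assume
$\Omega_{M_0}$. Fix a pair $(V,\tilde V)$. In this step write $q_j,P_j$ for the
matrices after $j$ further closings, where $t_j:=j/M_0\le1-1/K$. We regard them
as $M_0\times M_0$ matrices. Put
\[
R(t)=q_0(1-tq_0)^{-1},\qquad R^\circ(t)=q_0^\circ(1-tq_0^\circ)^{-1}.
\]
We claim that for each $\delta>0$, outside an event of probability
$CM_0^3\exp(-cM_0^{2\gamma})$ with $c=c(\delta,K)>0$,
\begin{equation}\label{e:epoch}
\|q_j^\circ\|\le\sqrt{1-t_j}\,\|R^\circ(t_j)\|+C_K\sqrt\delta
\end{equation}
for all such $j$, up to and including the stopping time. We may assume
$\delta<1$ and $M_0$ large.

By \eqref{e:step}, $q_{j+1}=P_{j+1}(q_j+\Delta_j)P_{j+1}$, where
\[
(\Delta_j)_{xy}=c_VV_{xk}\tilde V_{xy}V_{ky}
+c_{\tilde V}\tilde V_{xk}V_{xy}\tilde V_{ky}+c_Vc_{\tilde V}q_{xk}q_{ky}.
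\]
The matrix $\Xi_k=(V_{xk}\tilde V_{xy}V_{ky})_{x,y}$ satisfies
\[
\Xi_k\Xi_k^*\preceq\lambda^2\diag(|V_{xk}|^2)_x,\qquad
\Xi_k^*\Xi_k\preceq\lambda^2\diag(|V_{ky}|^2)_y .
\]
For any numbers $z_k$, the sum $\sum_kz_k\Xi_k=(V\diag(z)V)\circ\tilde V$ has
norm at most $\max|z_k|$. Together with the bounds on the rows and columns of
$q$, this shows that $\|\Delta_j\|\le C\lambda^2$ and that both conditional
second moments of $\Delta_j$ have norm at most $C\lambda^2/(M_0-j)$. It also
shows that the conditional mean is
\[
\E_j\Delta_j=\frac{q_j^2+O(\lambda)}{M_0-j}.
\]
By Theorem~\ref{t:freedman}, outside an event of the stated probability, all
partial sums of $\Delta_j-\E_j\Delta_j$ have norm at most $\delta$.

The matrices $R=R(t_j)$ and $R^\circ=R^\circ(t_j)$ have norm at most $K$, and
their rows and columns have norm at most $2KM_0^{-\gamma}$. Outside another such
event, therefore,
\begin{equation}\label{e:sample}
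\|R(P_j-(1-t_j))R\|\le\delta,\qquad
\|R^{\circ*}(P_j-(1-t_j))R^\circ\|\le\delta
\end{equation}
for all $j$. Indeed, Theorem~\ref{t:freedman} gives this when coordinates are
kept independently with probability $1-t_j$. Conditioning on exactly $M_0-j$
being kept costs a factor of at most $M_0+1$.

Let $f_j=\|q_j-P_jR(t_j)P_j\|$. We have $q_j=P_j(q_0+\sum_{i<j}\Delta_i)P_j$.
Since $R'=R^2$, we also have
$R(t_j)=q_0+M_0^{-1}\sum_{i<j}R(t_i)^2+O(K^3/M_0)$. By \eqref{e:sample},
\[
\frac{q_i^2}{M_0-i}=\frac{P_iR(t_i)^2P_i+O_K(f_i+\delta)}{M_0}.
\]
Hence $f_j\le C_K\delta+C_KM_0^{-1}\sum_{i<j}f_i$, and Gronwall's inequality
gives $f_j\le C_K\delta$.

For a stochastic pair, $R(t)=R^\circ(t)+J/(1-t)$, and $P_jJP_j/(1-t_j)$ is the
matrix $J$ of the open coordinates. So for every pair
$\|q_j^\circ\|\le\|P_jR^\circ(t_j)\|+C_K\delta$. The second bound in
\eqref{e:sample} now gives \eqref{e:epoch}.

\emph{Step 3: iteration.} At time $N$, the matrix $q$ is $\omega$ times one of
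$B\circ B$, $(B\circ B)^T$ and $B\circ B^T$, where
$\omega\in\{1,\e^{\pm2\I\alpha}\}$. In the first two cases the pair is
stochastic exactly when $\omega=1$. If $\omega\ne1$, then $|1-t\omega|$ is
bounded below on $[0,1]$. So Lemma~\ref{l:gap} gives $\|R^\circ(t)\|\le C$ on
$[0,1)$ for every pair, with $C$ depending only on $\alpha$.

Choose $K$ with $C/\sqrt K\le\eta/4$, and then $\delta$ small. Then
\eqref{e:epoch} with $M_0=N$ gives $a_{N/K}\le\eta/2$. Next apply
\eqref{e:epoch} with $M_0=N/K,\,N/(2K),\dots$ and $t_j\le1/2$. If
$a_{M_0}\le\eta/2$, then $\|R^\circ(t_j)\|\le8\eta/15$. Thus $a\le\eta$ down to
time $M_0/2$, and $a_{M_0/2}\le\eta/2$ again. The exceptional probabilities,
summed over dyadic $M_0\ge M$, tend to $0$ as $M\to\infty$.
\end{proof}

\subsection{Quadratic forms}

A process $X_M$ of $M\times M$ matrices has \emph{type} $(V,\tilde V)$ if
\[
X_{M-1}=(T_V)^TX_MT_{\tilde V}.
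\]
For a fixed matrix $A$, the process $\Psi^*A\Psi$ has type $(\overline W,W)$ and
$\Psi^TA\Psi$ has type $(W,W)$. The last identity in \eqref{e:step2} holds for
any unitary matrix in place of $W$. It shows that if $X$ has type
$(V,\tilde V)$, then $\overline VX$ has type $(V^*,\tilde V)$ and $X\tilde V^*$
has type $(V,\tilde V^*)$. Put
\[
h=\|X\|_2^2,\qquad d(X)=\sum_x|X_{xx}|^2,\qquad
d^+=d(X)+d(\overline VX)+d(X\tilde V^*)\le3h .
\]

\begin{lemma}\label{l:drift}
If $X$ has type $(V,\tilde V)$ and $\lambda\le1/2$, then
\begin{align}
\DD\|X\|_1&\le C\lambda\|X\|_1,\label{e:d1}\\
\DD d(X)&\le-(1-2a)d(X)+C\lambda h+2|\tr X|^2/M,\label{e:d2}\\
\DD h&\le C\lambda h+C\sqrt{hd^+}.\label{e:d3}
\end{align}
The last term in \eqref{e:d2} is needed only for stochastic pairs.
\end{lemma}

\begin{proof}
Write $c=c_V$ and $\tilde c=c_{\tilde V}$. We have
\[
T_VT_V^*=1+c\,e_ke_k^TV+\bar c\,V^*e_ke_k^T+O(\lambda)e_ke_k^T,
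\]
whose conditional mean is $1+O(\lambda/M)$ in operator norm. By the
Cauchy--Schwarz inequality this gives \eqref{e:d1} when $X$ has rank one. The
singular value decomposition gives the general case.

Let $X^{\mathrm o}$ be $X$ without row and column $k$. Let $u$ be column $k$ of
$X$, and let $v,w,\tilde w$ be row $k$ of $X,V,\tilde V$, all with entry $k$
deleted. Then
\begin{equation}\label{e:four}
X_{M-1}=X^{\mathrm o}+\tilde c\,u\tilde w+c\,w^Tv
+c\tilde c\,X_{kk}\,w^T\tilde w .
\end{equation}

For \eqref{e:d2}, the deletion of $X_{kk}$ contributes $-d(X)$ to the drift. For
$x\ne k$, the entry $X_{xx}$ changes by
\[
\tilde cX_{xk}\tilde V_{kx}+cV_{kx}X_{kx}+c\tilde cX_{kk}q_{kx}.
\]
The squared moduli of these changes, summed over $x$ and $k$, are at most
$C\lambda^2h$. Since $c$ and $\tilde c$ have mean $O(\lambda)$, the first two
terms contribute $O(\lambda h)$ to the linear part. Since
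$c\tilde c=1+O(\lambda)$, the third contributes
$2\Re\sum_{k,x}X_{kk}q_{kx}\overline{X_{xx}}+O(\lambda h)$. Writing $q$ as
$q^\circ$ or $q^\circ+J$ proves \eqref{e:d2}.

For \eqref{e:d3}, expand the squared norm of \eqref{e:four}. Both $|c|\|w\|$ and
$|\tilde c|\|\tilde w\|$ are $1+O(\lambda)$. So the four squares add up to
$h+O(\lambda)(\|u\|^2+\|v\|^2+|X_{kk}|^2)$, and they contribute $O(\lambda h)$
to the drift. By unitarity,
\[
\sum_k\bigl(\|X^{\mathrm o}\tilde w^*\|^2+\|\bar wX^{\mathrm o}\|^2\bigr)\le Ch .
\]
Hence the inner products of $X^{\mathrm o}$ with the second and third terms
contribute $O(\lambda h)$ after averaging over $\varepsilon$. Its inner product
with the fourth term contributes $O(\sqrt{h\,d(X)})$. Each of the other three
inner products is at most a constant times the product of two of the numbers
\[
|X_{kk}|,\qquad|\bar wu|\le|(\overline VX)_{kk}|+|X_{kk}|,\qquad
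|v\tilde w^*|\le|(X\tilde V^*)_{kk}|+|X_{kk}| .
\]
They contribute $O(d^+)$, which is $O(\sqrt{hd^+})$.
\end{proof}

\begin{proposition}\label{p:forms}
After increasing $M_*$ if necessary, the following hold for $M_*\le M\le N$.
\begin{enumerate}
\item For every deterministic real diagonal matrix $A$,
\[
\E\bigl[|\tr A(G_M-1)|^2;\Omega_M\bigr]\le C\|A\|_1^2M^{-\gamma}.
\]
\item We have $\E[\|\Psi_M\|_2^4;\Omega_M]\le CN^2$ and
$\E[\|G_M-1\|_2^2;\Omega_M]\le CN^2M^{-\gamma}$.
\item Let $b$ be a set of at least $M^2$ coordinates, let $E_b$ be its
projection, and put $A_b=E_b/|b|-1/N$. Then
\[
\E\bigl[\|\Psi_M^*A_b\Psi_M\|+\|\Psi_M^TA_b\Psi_M\|;\Omega_M\bigr]
\le C|b|^{-\gamma/8}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
All expectations at time $M$ are restricted to $\Omega_M$. Because these events
decrease, drift inequalities for nonnegative processes can be summed as usual.
In martingale sums we multiply the increment from time $M'$ by the indicator of
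$\Omega_{M'}$, which changes nothing on $\Omega_M$.

(1) We may assume $A\succeq0$ and $\tr A=1$. Let $X=\Psi^*A\Psi$ and
$g_M=\tr A(G_M-1)$. By \eqref{e:flux},
\begin{equation}\label{e:trace}
\tr X_M=\tr A+2\Re g_M .
\end{equation}
Let $m_*=1+\max_{M\ge M_*}\E(\tr X_M)^2$, which is finite for each $N$. Note that
$\sqrt h\le\|X\|_1=\tr X$.

The process $WX$ has the non-stochastic type $(W^T,W)$, and
$d(W_NX_N)\le\lambda_N^2$. In \eqref{e:d2} the coefficient of $d$ is negative
for $M\le N/K$, and the earlier times cost a bounded factor. Hence
\[
\E\,d(W_MX_M)\le Cm_*M^{-\gamma}.
\]
By \eqref{e:flux} and \eqref{e:step}, $g_{M-1}-g_M=c_W(WX)_{kk}$. This increment
has conditional mean $O(\lambda\tr X/M)$ and conditional second moment at most
$Cd(WX)/M$. Summing the means and the martingale parts separately gives
$\E|g_M|^2\le Cm_*M^{-\gamma}$. Now \eqref{e:trace} yields
$m_*\le3+Cm_*M_*^{-\gamma}$, with $C$ independent of $M_*$. So $m_*\le6$ when
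$M_*$ is large. This proves (1). Taking $A=1/N$ gives the first bound in (2).

Next let $A$ be any real diagonal matrix, and let $X$ be $\Psi^*A\Psi$ or
$\Psi^TA\Psi$. We claim that
\begin{equation}\label{e:HS}
\E\|X_M\|_2^2\le C\|A\|_2^2
+CM^{\gamma/2-1}\bigl(|\tr A|^2+\|A\|_1^2M^{-\gamma}\bigr).
\end{equation}
Of the three processes in $d^+$, only $X$ can have stochastic type, and in that
case $X=\Psi^*A\Psi$. Write $\tau=|\tr\Psi^*A\Psi|^2$ and put
\[
\omega_M=\min(M,N/M)^{\gamma/2},\qquad\mathcal H=h+\omega_Md^+ .
\]
Then $\omega_{M-1}\le(1+\gamma/M)\omega_M$ and $\lambda\omega_M\le1/\omega_M$.
For $M\le N/K$, Lemma~\ref{l:drift} gives
\begin{align*}
\DD\mathcal H&\le C\lambda h+C\sqrt{hd^+}
+\omega_M\bigl(-\tfrac14d^++C\lambda h+C\tau/M\bigr)\\
&\le C\mathcal H/\omega_M+CM^{\gamma/2-1}\tau .
\end{align*}
The final bound also holds for $M>N/K$, where $\omega_M$ is bounded. We have
$\sum_M1/(M\omega_M)\le C$ and $\mathcal H_N\le4\|A\|_2^2$. Since $\E\tau$ is
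controlled by (1) and \eqref{e:trace}, summation proves \eqref{e:HS}.

(2) The increment $c_W\Psi e_ke_k^T\Phi$ of $G_M$ has conditional mean
$M^{-1}\Psi\diag(\mu)\Phi$, of Hilbert--Schmidt norm at most
$C\lambda\|\Psi\|_2^2/M$. With $Q=\Psi^*\Psi$, its conditional second moment in
that norm is at most
\[
\frac CM\sum_kQ_{kk}(WQW^*)_{kk}\le\frac CM\|Q\|_2^2 .
\]
By \eqref{e:HS} with $A=1$, we have $\E\|Q\|_2^2\le CN^2M^{\gamma/2-1}$. Summing
over time proves the second bound in (2).

(3) Here $\tr A_b=0$, $\|A_b\|_1\le2$ and $\|A_b\|_2^2\le1/|b|$. At time
$M_1=\lfloor|b|^{1/2}\rfloor\ge M$, the estimate \eqref{e:HS} gives
\[
\E\|X_{M_1}\|_1\le\bigl(M_1\E\|X_{M_1}\|_2^2\bigr)^{1/2}\le C|b|^{-\gamma/8}.
\]
By \eqref{e:d1}, and because $\sum_MM^{-1-\gamma}<\infty$, this expectation
grows by at most a constant factor between times $M_1$ and $M$.
\end{proof}

\section{Distribution of the eigenvectors}\label{s:vectors}

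From now on $t_j$, $\Pi$ and $\mathcal E$ refer to $U$. Almost surely
$\e^{\I\alpha}$ is not an eigenvalue, because $\det(B-\e^{\I\alpha})$ is a
nonzero trigonometric polynomial in the angles. So we may define
\[
G=(1-\e^{-\I\alpha}U)^{-1}=(1-DS)^{-1}.
\]
Since $DS-ZS=PDS$, on $\Omega_M$ we have
\begin{equation}\label{e:res}
G-G_M=GPD\,\Phi_M=\Psi_M\,PDS\,G .
\end{equation}
By Propositions~\ref{p:flat} and \ref{p:forms}, $\|G_M\|_2/N\to0$ in probability
as $N\to\infty$ and then $M\to\infty$.

\subsection{Equidistribution}

\begin{lemma}\label{l:tight}
For fixed $r$, $\rank\Pi$ is tight. Moreover, $\|(1-\Pi)G\|_2/N\to0$ in
probability as $N\to\infty$ and then $r\to\infty$.
\end{lemma}

\begin{proof}
The singular value of $G$ that belongs to $t_j$ lies between $N/(2\pi|t_j|)$ and
$N/(4|t_j|)$. By \eqref{e:res}, $G-G_M$ has rank at most $M$. So the squares of
all but the $M$ largest singular values sum to at most $\|G_M\|_2^2$. Therefore
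\[
\rank\Pi\le M+(2\pi r)^2\frac{\|G_M\|_2^2}{N^2},\qquad
\frac{\|(1-\Pi)G\|_2^2}{N^2}\le\frac M{16r^2}+\frac{\|G_M\|_2^2}{N^2}.
\]
Choose $M$ large first.
\end{proof}

An \emph{$\ell$-block} is a set of $2^\ell$ coordinates that agree outside the
first $\ell$ bits. Summing over $\ell$-blocks $b$, define
\[
\delta_\ell(\phi)=\sum_b\Bigl|\|E_b\phi\|^2-\frac{2^\ell}N\|\phi\|^2\Bigr|
=\sum_b|b|\,|\phi^TA_b\phi|,\qquad
\delta_\ell^*=\sup_{\phi\in\mathcal E,\ \|\phi\|\le1}\delta_\ell(\phi)\le2 .
\]

\begin{lemma}\label{l:que}
For fixed $r$, $\delta_\ell^*\to0$ in probability as $N\to\infty$ and then
$\ell\to\infty$.
\end{lemma}

\begin{proof}
For large $N$, the space $\ran\Pi$ is either equal or orthogonal to its complex
conjugate. So each $\phi\in\mathcal E$ with $\|\phi\|\le1$ is $\Re u$ for some
$u\in\ran\Pi$ with $\|u\|\le\sqrt2$. On $\Omega_M$,
\[
u=G_M(1-DS)u+\Psi_Mv,\qquad v=PDSu .
\]
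The first term has norm at most $Cr\|G_M\|/N$. This is small with high
probability once $M$ is large, and we fix such an $M$. Since
\[
|\delta_\ell(\phi)-\delta_\ell(\phi')|\le2\|\phi-\phi'\|(\|\phi\|+\|\phi'\|),
\]
it suffices to treat $\phi'=\Re\Psi_Mv$.

We have $\|v\|^2\le2\|P\Pi\|_2^2$. Because $P$ is independent of $U$,
\[
\E\bigl[N\|P\Pi\|_2^2\mid U\bigr]=M\rank\Pi ,
\]
so $N\|P\Pi\|_2^2$ is tight. Finally,
\[
\delta_\ell(\phi')\le N\|v\|^2\cdot\frac{2^\ell}N\sum_b
\bigl(\|\Psi_M^*A_b\Psi_M\|+\|\Psi_M^TA_b\Psi_M\|\bigr).
\]
Apply Proposition~\ref{p:forms}(3).
\end{proof}

\subsection{Gaussian entries}

We first treat a vector that does not depend on the angles.

\begin{lemma}\label{l:clt}
Let $\ell<\sigma\le n$ and $\rho\ge1$. If $\phi\in\mathbb R^N$ is deterministic
and $\|\phi\|\le\rho$, then
\[
\bigl|\E\chi(L_\sigma\cdots L_1\phi)-\e^{-\|\phi\|^2/2}\bigr|
\le\delta_\ell(\phi)^{1/2}+C\rho^44^\ell(3/4)^{(\sigma-\ell)/2}.
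\]
\end{lemma}

\begin{proof}
The function $\chi$ is $1$-Lipschitz. By moving $\phi$ a distance of at most
$\delta_\ell(\phi)^{1/2}$, we can arrange that $f=\sqrt N\phi$ has squared norm
exactly $2^\ell\|\phi\|^2$ on each $\ell$-block. Then $f_y^2\le2^\ell\rho^2$.

Put $O=L_\sigma\cdots L_1$ and fix $x$. By Lemma~\ref{l:signs}, the law of row
$x$ of $O$ is invariant under all sign changes. Therefore
\[
\E\,\e^{\I(Of)_x}=\E\prod_y\cos(O_{xy}f_y).
\]
We have $|\cos t-\e^{-t^2/2}|\le Ct^4$ and $\E\sum_yO_{xy}^4=(3/4)^\sigma$. So
this expectation is within $C\rho^44^\ell(3/4)^\sigma$ of $\E\,\e^{-v/2}$, where
$v=\sum_yO_{xy}^2f_y^2$.

Separating the first $\ell$ layers from the rest gives $v=\sum_bw_bv_b$, a sum
over $\ell$-blocks. The weights $w_b\ge0$ depend only on the later layers, with
$\sum w_b=1$ and $\E\sum w_b^2=(3/4)^{\sigma-\ell}$. The $v_b$ depend only on
the first $\ell$ layers. They are independent, lie in $[0,2^\ell\rho^2]$, and
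have mean $\|\phi\|^2$. Hence
$\E(v-\|\phi\|^2)^2\le\rho^44^\ell(3/4)^{\sigma-\ell}$.
\end{proof}

An eigenvector does depend on the angles. However, it has only $N$ coordinates,
while there are $Nn/2$ angles. The next proof uses this to show that no vector
can be atypical for a positive fraction of the layers.

\begin{proof}[Proof of Theorem~\ref{t:vectors}]
In this proof $\mathcal E$ refers to $B$. The preceding lemmas apply because
$B\sim U$. Assume $\rho\ge1$, fix $\ell<\sigma$, and let
$\nu=\lfloor n/\sigma\rfloor$. For $\phi\in\mathbb R^N$ and $1\le j\le\nu$, put
\[
\phi^{(j)}=L_{j\sigma}\cdots L_1\phi,\qquad
z_j(\phi)=\chi(\phi^{(j)})
-\E\bigl[\chi(\phi^{(j)})\mid L_1,\dots,L_{(j-1)\sigma}\bigr].
\]
The conditional expectation is computed with $\phi$ held fixed. Each random
function $z_j$ is bounded by $2$ and is $2$-Lipschitz.

Given the earlier layers, $z_j(\phi)$ is an average of $N/2^\sigma$ independent
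centered variables bounded by $2$. By Hoeffding's inequality, for fixed $\phi$
and large $N$, the probability that $|z_j(\phi)|>\delta$ for more than
$\delta\nu$ indices is at most
\[
2^\nu\bigl(4\exp(-c\delta^2N/2^\sigma)\bigr)^{\delta\nu}.
\]
For $\delta<1$, the ball of radius $\rho$ has a $\delta$-net with at most
$(3\rho/\delta)^N$ points. Since $\nu\to\infty$, a union bound gives
\[
\sup_{\|\phi\|\le\rho}\frac1\nu\sum_j|z_j(\phi)|\to0\quad\text{in probability.}
\]
By Lemma~\ref{l:tight}, the same ball in $\mathcal E$ has a $\delta$-net whose
size is tight. Summing over that net, and using boundedness, we obtain
\begin{equation}\label{e:most}
\E\,\frac1\nu\sum_j\sup_{\phi\in\mathcal E,\ \|\phi\|\le\rho}|z_j(\phi)|\to0 .
\end{equation}

The map $\phi\mapsto\phi^{(j)}$ carries $\mathcal E$ onto the corresponding
space for a cyclic product of the layers. After relabeling the bits, that
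product has the law of $B$. Hence
\[
\Gamma_j=\sup_{\phi\in\mathcal E,\ \|\phi\|\le\rho}
\bigl|\chi(\phi^{(j)})-\e^{-\|\phi\|^2/2}\bigr|
\]
has the law of the quantity $\Gamma_0$ in the theorem. Likewise, the analogue of
$\delta_\ell^*$ for the vectors $\phi^{(j-1)}$ and the bits
$(j-1)\sigma+1,\dots,(j-1)\sigma+\ell$ has the law of $\delta_\ell^*$.

Apply Lemma~\ref{l:clt} to the conditional expectation in $z_j$, and average
over $j$. With \eqref{e:most} this gives
\[
\limsup_N\E\Gamma_0\le\rho\limsup_N\E(\delta_\ell^*)^{1/2}
+C\rho^44^\ell(3/4)^{(\sigma-\ell)/2}.
\]
Let $\sigma\to\infty$ and then $\ell\to\infty$, and use Lemma~\ref{l:que}.
\end{proof}

\section{Local eigenvalue distributions}\label{s:values}

Take a second uniform ordering of the coordinates, independent of everything
else. Let $P'$ project onto its first $m$ coordinates, where $m\ge6$ is even.
Since $G+G^*=1$, the $m\times m$ matrices
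\[
F_m=P'(G-G^*)P'=2P'GP'-1,\qquad\widehat W_m=1-2(1+F_m)^{-1}
\]
are skew-Hermitian and unitary, respectively. Write $\e^{-\I\alpha}U$ in blocks
$U_{ij}$ with respect to $P'$ and $1-P'$. The Schur complement formula shows
that $1-U_{22}$ is invertible and that
\begin{equation}\label{e:schur}
\widehat W_m=U_{11}+U_{12}(1-U_{22})^{-1}U_{21}.
\end{equation}
Taking determinants in
\[
\begin{bmatrix}U_{11}&-U_{12}\\U_{21}&1-U_{22}\end{bmatrix}
=\e^{-\I\alpha}U\begin{bmatrix}1&U_{21}^*\\0&U_{22}^*-1\end{bmatrix},
\]
and using that $N-m$ is even, we find
\begin{equation}\label{e:det}
\det\widehat W_m=\det(\e^{-\I\alpha}U)\,
\frac{\overline{\det(1-U_{22})}}{\det(1-U_{22})}.
\end{equation}

Let $u_1,\dots,u_k$ be an orthonormal basis of $\ran\Pi$, chosen as a function
of $U$ and real if $\alpha\in\{0,\pi\}$. Let $\mathsf v$ be the $m\times k$
matrix with columns $\sqrt NP'u_j$. If $\alpha\notin\{0,\pi\}$ and $N$ is large,
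the vectors $\sqrt2\Re u_j$ and $\sqrt2\Im u_j$ form an orthonormal basis of
$\mathcal E$. So Theorem~\ref{t:vectors}, Lemma~\ref{l:tight} and L\'evy's
continuity theorem give the following fact.
\begin{itemize}
\item[$(\ast)$] Fix $m$ and $r$, and condition on $U$ and the first ordering.
The Prokhorov distance between the conditional law of $\mathsf v$ and the law of
a matrix of iid standard Gaussians tends to $0$ in probability. The Gaussians
are real if $\alpha\in\{0,\pi\}$ and complex otherwise.
\end{itemize}

\subsection{Haar measure on small corners}

\begin{lemma}\label{l:approx}
On $\Omega_M$ define $X$ by
\begin{equation}\label{e:X}
G=1+\Pi(G-G_M)\Pi+X .
\end{equation}
Then $\|P'XP'\|/m\to0$ in probability as $N\to\infty$, then $r\to\infty$, and
then $M\to\infty$. The convergence is uniform in $m$.
\end{lemma}

\begin{proof}
The matrix $X$ is independent of $P'$. Treating its diagonal and off-diagonal
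parts separately, we get
\[
\frac1m\E\bigl[\|P'XP'\|\mid X\bigr]
\le\frac1N\Bigl(\sum_x|X_{xx}|+\|X\|_2\Bigr)=:\mathcal N(X).
\]
The norm $\mathcal N$ is at most $2\|\cdot\|_1/N$. Now
\[
X=(G_M-1)+(1-\Pi)(G-G_M)+\Pi(G-G_M)(1-\Pi).
\]
By Proposition~\ref{p:forms}(1) with $A=e_xe_x^T$, together with part (2),
\[
\E[\mathcal N(G_M-1);\Omega_M]\le CM^{-\gamma/2}.
\]
By \eqref{e:res}, the other two terms have total trace norm at most
\[
\|\Psi_M\|_2\bigl(\|(1-\Pi)GP\|_2+\|PUG(1-\Pi)\|_2\bigr).
\]
Given $U$, each norm in the bracket has mean square $(M/N)\|(1-\Pi)G\|_2^2$.
Also $\|\Psi_M\|_2/\sqrt N$ is tight on $\Omega_M$. For fixed $M$,
Lemma~\ref{l:tight} therefore shows that this trace norm, divided by $N$, tends
to $0$ in probability as $N\to\infty$ and then $r\to\infty$.
\end{proof}

\begin{proposition}\label{p:haar}
For fixed even $m\ge6$, the law of $\widehat W_m$ converges to Haar measure on
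$\mathrm U(m)$ if $\alpha\notin\{0,\pi\}$, and on $\mathrm{SO}(m)$ if
$\alpha\in\{0,\pi\}$.
\end{proposition}

\begin{proof}
Pass to a subsequence along which all the $\widehat W_m$ converge jointly in
law, and denote the limits by $\mathsf W_m$.

\emph{Invariance under conjugation.} By Lemma~\ref{l:approx}, $F_m$ is close in
probability to $\mathsf v\mathsf K\mathsf v^*$, where $\mathsf K$ is a
skew-Hermitian matrix that depends only on $U$ and the first ordering. It is
real if $\alpha\in\{0,\pi\}$. The map $F\mapsto1-2(1+F)^{-1}$ is $2$-Lipschitz
on skew-Hermitian matrices, so we may replace $F_m$ by
$\mathsf v\mathsf K\mathsf v^*$.

We may also replace $\mathsf v$ by a Gaussian matrix, even though $\mathsf K$ is
not known to be tight. To see this, let $f$ be a real polynomial in the real and
imaginary parts of the matrix entries, and fix $k$. Then
\[
\mathsf v\mapsto f\bigl(1-2(1+\mathsf v\mathsf K\mathsf v^*)^{-1}\bigr)
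\]
is a ratio of real polynomials with positive denominator. Its degree and its
supremum are bounded uniformly in $\mathsf K$. Given a sequence of such
functions, normalize the coefficient vectors of the denominators to have length
one. The numerators then have bounded coefficients. So a subsequence converges
locally uniformly off the zero set of a nonzero polynomial, and that set has
Gaussian measure zero. Hence weak convergence to the Gaussian law implies
convergence of the integrals of these functions, uniformly in $\mathsf K$. By
$(\ast)$ and the tightness of $k$, the replacement is justified.

For Gaussian $\mathsf v$, the law of $\mathsf v\mathsf K\mathsf v^*$ is
invariant under conjugation by $\mathrm U(m)$ in the complex case and by
$\mathrm O(m)$ in the real case. The same is therefore true of $\mathsf W_m$.

\emph{Invariance under multiplication.} By Lemma~\ref{l:signs} and
\eqref{e:schur}, $D'\mathsf W_m\sim\mathsf W_m$ for
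$D'=\diag(-1,-1,1,\dots,1)$. The set $\{g:g\mathsf W_m\sim\mathsf W_m\}$ is thus
a closed normal subgroup of $\mathrm U(m)$, or of $\mathrm O(m)$, that contains
$D'$. Proper closed normal subgroups of $\mathrm{SU}(m)$ and $\mathrm{SO}(m)$
are central for $m\ge6$. So this subgroup contains $\mathrm{SU}(m)$ or
$\mathrm{SO}(m)$, respectively.

\emph{The determinant.} In the real case \eqref{e:det} gives
$\det\mathsf W_m=1$, and we are done. In the complex case it remains to show
that $\det\mathsf W_m$ is uniform on the circle.

Let $m'>m$ be even, and let $\mathsf T$ be the lower right corner of
$\mathsf W_{m'}$ of size $m'-m$. By $\mathrm{SU}(m')$-invariance, $\mathsf T$ is
independent of $\det\mathsf W_{m'}$ and has the law of a corner of a Haar
unitary matrix. In particular, $1-\mathsf T$ is almost surely invertible. Since
$F_m$ is a corner of $F_{m'}$, formula \eqref{e:det} holds with
$\widehat W_{m'}$ in place of $\e^{-\I\alpha}U$, and it passes to the limit:
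\[
\det\mathsf W_m=\det\mathsf W_{m'}\,\exp\bigl(-2\I\arg\det(1-\mathsf T)\bigr).
\]
For Haar measure, $\det(1-\mathsf T)\sim\prod_{j=m+1}^{m'}(1-\zeta_j)$, where
the $\zeta_j$ are independent and $\zeta_j$ is a coordinate of a uniform unit
vector in $\mathbb C^j$ \cite{Neretin,BHNY}. The variable $\arg(1-\zeta_j)$ is
symmetric, with variance $(1+o(1))/(2j)$ and fourth moment $O(j^{-2})$. So for a
fixed integer $l\ne0$,
\[
\E\exp\bigl(-2\I l\arg(1-\zeta_j)\bigr)=1-l^2/j+o(1/j).
\]
Letting $m'\to\infty$ gives $\E(\det\mathsf W_m)^l=0$.
\end{proof}

\subsection{Convergence of the eigenvalues}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By \eqref{e:X},
\[
F_m=P'\Pi(G-G^*)\Pi P'+Y,\qquad
\|Y\|\le\frac{2\|G_M\|}N\|\mathsf v\|^2+2\|P'XP'\| .
\]
Take the limits $N\to\infty$, $m\to\infty$, $r\to\infty$ and $M\to\infty$, in
this order. By $(\ast)$ and the law of large numbers,
$\|\mathsf v^*\mathsf v/m-1\|\to0$ in probability. With Lemma~\ref{l:approx},
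this gives $\|Y\|/m\to0$ in probability.

On $\ran\Pi$, the Hermitian matrix $(G-G^*)/(\I N)$ has eigenvalues
\[
\frac1N\cot\frac{\pi t_j}N=\frac{1+o(1)}{\pi t_j},\qquad|t_j|\le r .
\]
By the min-max principle, the nonzero eigenvalues of
$P'\Pi(G-G^*)\Pi P'/(\I m)$ are these numbers multiplied by factors that lie
between the extreme eigenvalues of $\mathsf v^*\mathsf v/m$. By Weyl's
inequality, the eigenvalues of $F_m/(\I m)$ can therefore be matched, up to an
additive error $o(1)$, with the numbers
\begin{equation}\label{e:match}
\frac{1+o(1)}{\pi t_j}\quad(|t_j|\le r)\qquad\text{and}\qquad
0\quad(m-k\text{ times}).
\end{equation}
The errors are uniform in $j$ and tend to $0$ in probability.

Let $f$ be Lipschitz with compact support in $\mathbb R\setminus\{0\}$. By
Lemma~\ref{l:tight}, the number of $t_j$ in any fixed bounded interval is tight.
So \eqref{e:match} implies that
\[
\tr f\Bigl(\frac{F_m}{\I m}\Bigr)-\sum_jf\Bigl(\frac1{\pi t_j}\Bigr)\to0
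\]
in probability as $N\to\infty$ and then $m\to\infty$.

On the other hand, $F_m=(1+\widehat W_m)(1-\widehat W_m)^{-1}$. So the
eigenvalues of $F_m/(\I m)$ are $m^{-1}\cot(\pi y/m)$, where $y$ runs over the
points of $\xi(\widehat W_m,0)$. By Proposition~\ref{p:haar} and
Theorem~\ref{t:haar}, this process converges, as $N\to\infty$ and then
$m\to\infty$, to the process $\xi_\infty$ named in the theorem. Hence
$\sum_jf(1/\pi t_j)$ converges in law to $\sum_{y\in\xi_\infty}f(1/\pi y)$. This
proves the convergence on $\mathbb R\setminus\{0\}$.

Finally, $\xi_\infty$ almost surely has no point at $0$, so $\|F_m\|/m$ is tight
in the same iterated limit. By \eqref{e:match}, $\max_j1/|t_j|$ is tight. Thus
no points accumulate at $0$, and $\xi(U,\alpha)\Rightarrow\xi_\infty$ on
$\mathbb R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:gaps}]
Let $\alpha$ be uniform and independent of $B$. By Theorem~\ref{t:main} and
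dominated convergence, $\xi(B,\alpha)\Rightarrow\Sine$. Let $f$ and
$\varphi\ge0$ be continuous with compact support, with $\int\varphi=1$. For a
configuration $\xi$ with ordered points $t_j$, put
\[
f_T(\xi)=\frac1T\sum_j\varphi(t_j/T)\,f(t_{j+1}-t_j).
\]
For large $N$, the average of $f_T(\xi(B,\alpha))$ over $\alpha$ is exactly the
integral $I_N$ of $f$ against the empirical gap distribution. The variables
$T^{-1}\sum_j\varphi(t_j/T)$ have mean $1$ both before and after the limit, so
they are uniformly integrable. If $I$ is the integral of $f$ against the
Gaudin--Mehta law, it follows that
\[
\limsup_N\E|I_N-I|\le\E|f_T(\Sine)-I| .
\]
The right side tends to $0$ as $T\to\infty$, because the sine process is ergodic
under translations \cite{Soshnikov}.
\end{proof}

\section{Conclusion}

Butterfly matrices are used in place of Haar matrices because they are cheap to
apply. With independent angles, this saving leaves the limiting local eigenvalue
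statistics unchanged at every fixed point of the circle, and the eigenvectors
remain asymptotically Gaussian. Table~\ref{table} compares this ensemble with
the Haar-butterfly matrices of \cite{Trogdon}, which have the same cost but no
level repulsion.

\begin{table}[h]
\begin{tabular}{c|c|c|c}
Ensemble&Parameters&Cost of a product&Local statistics\\\hline
Haar-butterfly&$\log_2N$&$O(N\log N)$&no repulsion\\
Independent angles&$\frac12N\log_2N$&$O(N\log N)$&$\Sine$, $\Sine^+$\\
Haar on $\mathrm{SO}(N)$&$\frac12N(N-1)$&$O(N^2)$&$\Sine$, $\Sine^+$
\end{tabular}
\vspace{.1in}
\caption{Three distributions on $\mathrm{SO}(N)$. The middle row is
Theorem~\ref{t:main}.\label{table}}
\end{table}

Our proof gives no rate of convergence. Section~\ref{s:closing} uses only the
sign symmetry, the moment bound \eqref{e:start} and the two spectral gaps of
Lemma~\ref{l:gap}. Beyond those inputs, the layered structure is needed only for
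Theorem~\ref{t:vectors}. A different proof of Gaussianity could therefore open
the way to transforms with less randomness, such as the randomized cosine
transform tested in \cite{Trogdon}.

\end{document}
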